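# Compressed Sensing under Gaussian Matrix Uncertainty with Adaptive Test Signals: Optimum Thresholds and Closed-Loop Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the measurement matrix is known only through a noisy copy, the error of compressed sensing stays positive even for noiseless measurements. We ask what changes if the decoder, after seeing the measurements, may send test signals of its choice through the true device. We answer this in the large-system limit for Gauss–Bernoulli signals, iid Gaussian matrices, Gaussian uncertainty of relative variance $\eta$, and exact responses to the test signals. First, for all measurement rates outside a countable set, we determine the least error attainable with $k$ test signals. Without measurement noise we find an explicit threshold. Above it, error $\delta$ costs order $\log(1/\delta)$ test signals, with a constant that we compute. Below it, a vanishing error requires linearly many. Second, we show that a closed-loop version of approximate message passing behaves as if the matrix were known and the measurement rate were divided by $1+\eta$. For $\eta\ge1/2$, again outside a countable set of rates, no decoder with a sublinear number of test signals does better, whatever its computing power. The spinodal transition is then an information-theoretic threshold.

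## 1. Introduction

In compressed sensing a sparse signal of dimension $N$ is reconstructed from $\alpha N$ linear measurements. If the device is imperfectly calibrated, the decoder holds only a noisy copy of the measurement matrix. Parker, Cevher and Schniter [1] adapted approximate message passing (AMP) [2] to this situation. Krzakala, Mézard and Zdeborová [3] computed the Bayes-optimal error with the replica method and studied a robust form of AMP. In their analysis the uncertainty acts as extra measurement noise, proportional to the power of the signal, and so creates an error floor. Replica formulas of this kind have since been proved [4, 5].

Suppose now that the device is still at hand, and that one can feed it a known test signal, which we call a *probe*. A full calibration takes $N$ probes. We shall see that $o(N)$ probes chosen without looking at the measurements do not help at all. But if the decoder probes with its current estimate and subtracts the response from the measurements, the uncertainty acts only on the estimation error. This idea is classical: it is iterative refinement [6], and iterations that pair a forward operator with an inexact transpose are well studied in tomography [7]. Our question is how far *any* use of probes can go. To our knowledge it has not been asked for this model.

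We give two answers. The first is a recursion for the optimal error after $k$ rounds of probes, whose initial term is the formula of [3]. The lower bound allows unlimited computation and a small linear number of probes, and it leads to the exact threshold for removing the error floor. The second is a closed-loop AMP algorithm. It is suboptimal in a range of rates when the uncertainty is small, but it reaches the limit of the optimal recursion at every density, rate and noise level once $\eta\ge1/2$. The matching of the upper and lower bounds on the error excludes a countable set of rates.

Lower bounds for adaptive matrix–vector products are known for principal components [8] and for linear systems [9, 10], and AMP is known to be optimal among first-order methods [11]. In those works the algorithm sees the matrix only through products. Here it also holds a complete correlated copy, which it may process in any way. From [8] we take the idea of following the overlap between the queries and the signal by a change of measure.

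## 2. Definitions

Fix $\rho\in(0,1)$, $\alpha>0$, $\eta>0$ and $\Delta\ge0$, and let $M=\lfloor\alpha N\rfloor$. These parameters are known to the decoder. The signal $s\in\mathbb R^N$ has iid components of law $\rho\,\mathcal N(0,1)+(1-\rho)\delta_0$. As in [3], the decoder is given

$$y=F^0s+\xi,\qquad F'=\frac{F^0+\sqrt\eta\,X}{\sqrt{1+\eta}} .$$

The $M\times N$ matrices $F^0$ and $X$ have iid $\mathcal N(0,1/N)$ entries, $\xi\sim\mathcal N(0,\Delta I)$, and $s,F^0,X,\xi$ are independent.

A probe is a vector $v\in\mathbb R^N$, and its response is $F^0v$. Probes are sent in rounds, whose sizes are fixed in advance. The probes of a round may depend on $y$, $F'$, a random seed and all earlier responses. The decoder finally outputs a vector $x$, with error $\operatorname{err}(x)=|x-s|^2/N$.

The matrix $Z=(\sqrt\eta F^0-X)/\sqrt{1+\eta}$ is independent of $F'$, and both have iid $\mathcal N(0,1/N)$ entries. We shall work with

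$$Y=\sqrt{1+\eta}\;y=F's+\sqrt\eta\,Zs+\sqrt{1+\eta}\;\xi,\qquad \sigma(e)=(1+\eta)\Delta+\eta e. \tag{1}$$

Let $\psi(m)$ be the minimum mean-squared error (MMSE) for estimating $s_1$ from $\sqrt m\,s_1+z$, with $z$ standard Gaussian. It is continuous and decreases strictly from $\rho$ to $0$. Its inverse is denoted $\mu:(0,\rho]\to[0,\infty)$. The spinodal rate of noiseless compressed sensing with a known matrix is

$$\alpha_s=\sup_{m>0}\,m\,\psi(m).$$

The *standard model* $\mathsf S(\alpha,\sigma)$, for $\sigma>0$, is the problem of estimating $s$ from $(A,\,As+\sqrt\sigma\,\zeta)$. Here $A$ is distributed as $F'$ and $\zeta$ is standard Gaussian. Its replica potential can be written

$$\Phi_{\alpha,\sigma}(E)=-\frac12\int_E^\rho\mu(u)\,du-\frac\alpha2\log\Big(1+\frac E\sigma\Big),\qquad 0<E\le\rho. \tag{2}$$

We write $\mathcal M^-(\alpha,\sigma)$ and $\mathcal M^+(\alpha,\sigma)$ for its smallest and largest global maximizers.

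Estimators may be randomized. Constants never depend on $N$ or on the decoder, and probability bounds are meant for $N$ large enough. An event is *exponentially unlikely* if its probability is at most $\exp(-cN)$ for some constant $c>0$.

## 3. Test signals: Optimum reconstruction bounds

Define

$$E_{-1}=\rho,\qquad E_k=\mathcal M^-\big(\alpha,\,(1+\eta)\Delta+\eta E_{k-1}\big). \tag{3}$$

This sequence decreases to a limit $E_\infty$. The term $E_0$ is the Bayes-optimal error of [3].

**Theorem 1.** *Given $\rho,\eta,\Delta$, there is a set of rates $\alpha$, called regular, whose complement is countable and for which the following holds. Let $\gamma>0$ and $k\ge0$.*

*(a) For every $\alpha$ there is $\varepsilon>0$ such that any decoder with at most $\varepsilon N$ probes in $k$ rounds has $\mathbb P(\operatorname{err}\le E_k-\gamma)\le\exp(-\varepsilon N)$.*

*(b) For regular $\alpha$, some decoder with $k$ probes, one per round, has $\mathbb P(\operatorname{err}\le E_k+\gamma)\to1$.*

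*(c) For regular $\alpha$ there is $\varepsilon>0$ such that any decoder with at most $\varepsilon N$ probes, in any number of rounds, has $\mathbb P(\operatorname{err}\le E_\infty-\gamma)\le\exp(-\varepsilon N)$.*

*(d) For every $\alpha$, any decoder with $o(N)$ probes chosen without using $y$ has $\mathbb P(\operatorname{err}\le E_0-\gamma)\to0$.*

With a sublinear budget, therefore, only the number of rounds matters. For noiseless measurements the error floor disappears at the rate

$$\alpha_c(\eta)=\sup_{0<E<\rho}\ \inf_{0<E'<E}\ \frac{\int_{E'}^E\mu(u)\,du}{\log\dfrac{(1+\eta)E}{\eta E+E'}} . \tag{4}$$

**Theorem 2.** *Let $\Delta=0$.*

*(a) If $\alpha<\alpha_c$, there is $\varepsilon>0$ such that any decoder with at most $\varepsilon N$ probes has $\mathbb P(\operatorname{err}\le\varepsilon)\le\exp(-\varepsilon N)$.*

*(b) If $\alpha>\alpha_c$, let $k(\delta)$ be the least number of probes for which $\mathbb P(\operatorname{err}\le\delta)\to1$ is attainable as $N\to\infty$. Then, as $\delta\to0$,*

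$$k(\delta)=(1+o(1))\,\frac{\log(1/\delta)}{\log\frac{\alpha-\rho}{\rho\eta}} .$$

*(c) One has $(1+\eta)\rho\le\alpha_c\le(1+\eta)\alpha_s$, and $\alpha_c\to\rho$ as $\eta\to0$. There is $\eta_*(\rho)\in(0,1/2]$ such that the upper bound is strict for $\eta<\eta_*$ and is an equality for $\eta>\eta_*$. Equality also holds at $\eta=1/2$.*

With $N$ probes the matrix is known, and exact recovery is then possible for all $\alpha>\rho$ [12]. For $\rho<\alpha<\alpha_c$ the cost of a vanishing error is thus of order exactly $N$.

The proofs rest on one observation. Up to a small exponential factor in the likelihood, the responses can be simulated inside the standard model with noise $\sigma(e)$, where $e$ is the energy of the signal outside the span of the probes. To absorb that factor we first strengthen the replica formula to a statement with exponentially small probabilities.

### 3.1. The potential

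**Lemma 1.** *The function $m^{3/2}\psi(m)$ is strictly increasing. Moreover $m\psi(m)\to\rho$ as $m\to\infty$, and the supremum $\alpha_s$ is attained and exceeds $\rho$.*

The limit is a case of the MMSE dimension of [13]. The exponent $3/2$ is the source of the value $\eta=1/2$.

*Proof.* Let $\mathcal N_v$ be the centered Gaussian density of variance $v$ per component. The scalar observation has density $p_0+p_1$, where $p_0=(1-\rho)\mathcal N_1$ and $p_1=\rho\,\mathcal N_{1+m}$. Decomposing the posterior variance according to whether $s_1=0$ gives

$$\psi(m)=\frac\rho{1+m}+\frac{m\,J(m)}{(1+m)^2},\qquad J(m)=\int u^2\,\frac{p_0(u)p_1(u)}{p_0(u)+p_1(u)}\,du .$$

Both $\sqrt{1+m}\,p_0(u)$ and $\sqrt{1+m}\,p_1(u)$ are nondecreasing in $m$. Hence so is $K(m)=\sqrt{1+m}\,J(m)$, and

$$m^{3/2}\psi(m)=\frac{\rho\,m^{3/2}}{1+m}+\Big(\frac m{1+m}\Big)^{5/2}K(m)$$

is strictly increasing. Dominated convergence gives $J(m)\to0$, so $m\psi(m)\to\rho$. Finally $K(m)\ge K(0)=\rho(1-\rho)$, which gives $m\psi(m)>\rho$ for large $m$. The supremum is therefore attained. ∎

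We have $2\Phi'_{\alpha,\sigma}(E)=\mu(E)-\alpha/(\sigma+E)$, which is positive near $0$ and negative at $\rho$. All maximizers are thus interior and satisfy

$$E=\psi\big(\alpha/(\sigma+E)\big). \tag{5}$$

We use three properties of them.

**(P1)** $\mathcal M^-$ is lower semicontinuous and $\mathcal M^+$ is upper semicontinuous. Indeed, the maximizers stay locally in a compact subset of $(0,\rho)$, and limits of maximizers are maximizers.

**(P2)** If $\alpha_1\ge\alpha_2$, $\sigma_1\le\sigma_2$ and the two pairs differ, then $\mathcal M^+(\alpha_1,\sigma_1)<\mathcal M^-(\alpha_2,\sigma_2)$. Indeed, $\Phi_{\alpha_2,\sigma_2}-\Phi_{\alpha_1,\sigma_1}$ has a strictly positive derivative.

**(P3)** Every limit point of the normalized MMSE of $\mathsf S(\alpha,\sigma)$ lies in $[\mathcal M^-,\mathcal M^+]$.

Property (P3) is the rigorous replica formula. By [5, Theorem 1], the mutual information per component converges to $-\max\Phi_{\alpha,\sigma}$. By the envelope theorem this equals $\frac12\int_0^\alpha\log(1+\mathcal M^\pm(a,\sigma)/\sigma)\,da$. By [4, Theorem 2], which needs only a finite fourth moment, the same mutual information equals $\frac12\int_0^\alpha\log(1+\mathrm{MMSE}_N(a,\sigma)/\sigma)\,da+o(1)$. The integrands are nonincreasing in $a$. Comparing them on short intervals on either side of $\alpha$ and using (P1) gives (P3).

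We can now define the regular rates. Let $E_k^+$ and $E_\infty^+$ be given by (3) with $\mathcal M^+$ in place of $\mathcal M^-$, and put

$$B=\sup\{e\in(0,\rho):\ e<\mathcal M^-(\alpha,\sigma(e))\},\qquad\sup\emptyset=0 .$$

By (P2) and induction, both sequences decrease, $E_k\le E_k^+$, and $B\le E_\infty\le E_\infty^+$. Call $\alpha$ *regular* if $E_k=E_k^+$ for all $k$ and $B=E_\infty^+$.

For $\alpha'>\alpha$, (P2) gives $E_k^+(\alpha')\le E_k(\alpha)$. It also gives $E_\infty^+(\alpha')\le B(\alpha)$: if $e=E_\infty^+(\alpha')>0$, then

$$e\le\mathcal M^+(\alpha',\sigma(e))<\mathcal M^-(\alpha,\sigma(e)),$$

where the first inequality is (P1). For each $k$, the open intervals $(E_k,E_k^+)$ belonging to different rates are therefore disjoint, and so are the intervals $(B,E_\infty^+)$. Only countably many are nonempty, so only countably many rates fail to be regular.

### 3.2. Exponential bounds in the standard model

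**Lemma 2.** *Let $g$ be a standard Gaussian vector of any dimension, independent of $s$, and let $f(s,g)$ be $L$-Lipschitz. For each $u>0$, the event $|f-\mathbb Ef|>u\sqrt N$ is exponentially unlikely, with an exponent depending only on $u$ and $L$.*

*Proof.* Write $s_i=b_ig_i'$, with $b_i$ Bernoulli and $g'_i$ Gaussian, and put $\lambda=u/4$. Given $b$, Gaussian concentration makes a deviation of $f$ from $h(b)=\mathbb E[f\mid b]$ by $\lambda\sqrt N$ exponentially unlikely. If $b$ and $b'$ are at Hamming distance $d(b,b')$, then

$$|h(b)-h(b')|\le L\sqrt{d(b,b')}\le\lambda\sqrt N+\frac{L^2d(b,b')}{4\lambda\sqrt N}.$$

So $h$ is uniformly within $\lambda\sqrt N$ of $\tilde h(b)=\min_{b'}\{h(b')+L^2d(b,b')/(4\lambda\sqrt N)\}$. Changing one coordinate changes $\tilde h$ by at most $L^2/(4\lambda\sqrt N)$. By McDiarmid's inequality, $|\tilde h-\mathbb E\tilde h|>\lambda\sqrt N$ is exponentially unlikely. ∎

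The next lemma follows the blowing-up method of information theory [14]. A decoder that rarely succeeds is turned into a list decoder that almost always does, and a few spare rows select from the list.

**Lemma 3.** *Let $\alpha_2>\alpha_1>0$, $\sigma_1>\sigma_2>0$ and $e''>e'>0$. There is $c>0$ with the following property. If some estimator for $\mathsf S(\alpha_1,\sigma_1)$ has $\mathbb P(\operatorname{err}\le e')\ge\exp(-cN)$, then some estimator for $\mathsf S(\alpha_2,\sigma_2)$ has $\mathbb P(\operatorname{err}>e'')\le\exp(-cN)$.*

*Proof.* Let $A$ consist of the first $M_1=\lfloor\alpha_1N\rfloor$ rows in $\mathsf S(\alpha_2,\sigma_2)$, and let $w=As+\sqrt{\sigma_2}\,\zeta$ be the corresponding measurements. Put $\theta=\sigma_1-\sigma_2$. For any measurable map $x:\mathbb R^{M_1}\to\mathbb R^N$, define

$$d=\big(|x(w+\sqrt\theta z)-s|-\sqrt{e'N}\big)_+,\qquad G_x(s,w)=-\log\mathbb E_z\exp(-d^2),$$

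where $z$ is standard Gaussian.

*Step 1: $\sqrt{G_x}$ is Lipschitz, whatever $x$ is.* Let $\langle\cdot\rangle$ be the average under the law of $z$ tilted by $\exp(-d^2)$. Let $H$ be the relative entropy of this law with respect to the standard Gaussian. Then $G_x=\langle d^2\rangle+H$ and $H\ge|\langle z\rangle|^2/2$. Hence

$$|\nabla_sG_x|\le2\langle d\rangle\le2\sqrt{G_x},\qquad|\nabla_wG_x|=\frac{|\langle z\rangle|}{\sqrt\theta}\le\sqrt{2G_x/\theta}.$$

So $\sqrt{G_x}$ is $1$-Lipschitz in $s$ and $(2\theta)^{-1/2}$-Lipschitz in $w$.

This has two consequences. First, Lemma 2 applies to $\sqrt{G_x}$ as a function of $(s,\zeta)$, uniformly over $x$ and over $\|A\|\le2+\sqrt{\alpha_1}$. This norm bound fails with probability at most $\exp(-N/2)$. Second,

$$\Gamma(A)=\inf_x\mathbb E_{s,\zeta}\sqrt{G_x}$$

is $(2\theta)^{-1/2}$-Lipschitz in the Frobenius norm. It therefore deviates from its mean by $u\sqrt N$ with probability at most $2\exp(-\theta u^2N^2)$.

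*Step 2: $\Gamma(A)$ is small.* Fix $u>0$, and take $c$ small enough in terms of $u$. By fixing its seed, we may assume that the given estimator is a deterministic map $x_A$. Since $w+\sqrt\theta z$ has noise variance $\sigma_1$, the hypothesis gives $\mathbb E\exp(-G_{x_A})\ge\exp(-cN)$. Thus

$$\mathbb P(G_{x_A}\le2cN)\ge\exp(-cN)-\exp(-2cN).$$

It follows that there is a set of matrices obeying the norm bound, of probability at least $\exp(-2cN)$, on which $\mathbb P(G_{x_A}\le2cN\mid A)\ge\exp(-2cN)$. On this set Lemma 2 forces $\Gamma(A)\le\sqrt{2cN}+u\sqrt N\le2u\sqrt N$. The concentration of $\Gamma$ then gives $\mathbb E\Gamma\le3u\sqrt N$, and makes $\Gamma(A)>4u\sqrt N$ exponentially unlikely.

*Step 3: a list.* For each $A$ choose a map $\tilde x_A$ that attains $\Gamma(A)$ within $u\sqrt N$. The choice can be made measurably, since by the uniform Lipschitz bound a countable family of maps suffices. By Lemma 2, outside an exponentially unlikely event, $G_{\tilde x_A}\le36u^2N$. In that case

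$$\mathbb P_z(d\le7u\sqrt N)\ge\exp(-36u^2N)-\exp(-49u^2N)\ge\exp(-37u^2N).$$

Evaluate $\tilde x_A(w+\sqrt\theta z)$ at $\lceil\exp(38u^2N)\rceil$ independent values of $z$. Outside an exponentially unlikely event, this list contains a vector of error at most $(\sqrt{e'}+7u)^2$.

*Step 4: selection.* Output the element of the list with the smallest squared residual on the $n\sim(\alpha_2-\alpha_1)N$ unused rows. Given $s$ and the list, the squared residual of $x$ is $\sigma_2+\operatorname{err}(x)$ times a $\chi_n^2$ variable. Fix $\delta>0$ with

$$\frac{1+\delta}{1-\delta}\Big(\sigma_2+\frac{e'+e''}2\Big)\le\sigma_2+e''.$$

For $u$ small enough, $(\sqrt{e'}+7u)^2\le(e'+e'')/2$. Also, by a union bound, it is exponentially unlikely that one of the $\chi^2_n$ variables leaves $[(1-\delta)n,(1+\delta)n]$. The output then has error at most $e''$. Decreasing $c$ if necessary finishes the proof. ∎

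**Lemma 4.** *(i) If $0<e<\mathcal M^-(\alpha,\sigma)$, there is $c>0$ such that every estimator for $\mathsf S(\alpha,\sigma')$, for any $\sigma'\ge\sigma$, has $\mathbb P(\operatorname{err}\le e)\le\exp(-cN)$.*

*(ii) If $e>\mathcal M^+(\alpha,\sigma)$, there is $c>0$ such that for each $\sigma'\in(0,\sigma]$ some estimator for $\mathsf S(\alpha,\sigma')$ has $\mathbb P(\operatorname{err}>e)\le\exp(-cN)$.*

*Proof.* An estimator can add noise to its input, so it suffices to take $\sigma'=\sigma$.

(i) By (P1), choose $\alpha_2>\alpha$, $\sigma_2<\sigma$ and $e''$ with $e<e''<\mathcal M^-(\alpha_2,\sigma_2)$. Take $c$ from Lemma 3. If the bound failed for infinitely many $N$, that lemma would give estimators for $\mathsf S(\alpha_2,\sigma_2)$ with error at most $e''$ with probability tending to one. After projection on the ball of radius $\sqrt N$, their mean error is at most $e''+o(1)$. This contradicts (P3).

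(ii) Choose $\alpha_1<\alpha$, $\sigma_1>\sigma$ and $e'$ with $\mathcal M^+(\alpha_1,\sigma_1)<e'<e$. By (P3) and Markov's inequality, the posterior mean in $\mathsf S(\alpha_1,\sigma_1)$ has error at most $e'$ with probability bounded away from zero. Apply Lemma 3. ∎

### 3.3. Simulating the responses

We may assume that the probes $v_1,v_2,\dots$ are orthonormal. To arrange this, apply Gram–Schmidt and replace any redundant probe by a new direction. Since $F'$ is known, the $j$-th response is equivalent to $r_j=\sqrt N\,Zv_j$. Put

$$q_j=\frac{v_j\cdot s}{\sqrt N},\qquad e_t=\frac{|s|^2}N-\sum_{j\le t}q_j^2 .$$

For every $b\in\mathbb R^t$ we then have

$$\operatorname{err}\Big(\sqrt N\sum_{j\le t}b_jv_j\Big)=e_t+\sum_{j\le t}(b_j-q_j)^2. \tag{6}$$

Condition on $s$, $F'$ and the seed. On the set where $\sigma(e_t)>0$, the transcript $(Y,r_1,\dots,r_t)$ has density

$$\pi_t=\mathcal N_{\sigma(e_t)}\Big(Y-F's-\sqrt\eta\sum_{j\le t}q_jr_j\Big)\prod_{j\le t}\mathcal N_1(r_j). \tag{7}$$

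For fixed probes this follows from (1), on splitting $s$ along their span and its orthogonal complement. For adaptive probes, $v_1,\dots,v_j$ are determined by $(Y,r_1,\dots,r_{j-1})$. By induction, the conditional law of $(Z,\xi)$ given these data is the Gaussian law conditioned on the same linear equations, with the probes frozen. The conditional density of $r_j$ is therefore $\pi_j/\pi_{j-1}$, as for fixed probes, and the product telescopes.

For deterministic $b\in\mathbb R^t$ and $\hat\sigma>0$, we define a simulated law $\mathbb Q_{b,\hat\sigma}$. Draw $(s,F',Y^\circ)$ from $\mathsf S(\alpha,\hat\sigma)$. Independently draw the seed and standard Gaussian vectors $r_1,\dots,r_t$. Set

$$Y=Y^\circ+\sqrt\eta\sum_{j\le t}b_jr_j,$$

and run the decoder on $(F',Y)$ with the $r_j$ as responses. Under this law, anything computed from $F'$, the seed and the transcript is a randomized estimator for $\mathsf S(\alpha,\hat\sigma)$.

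**Lemma 5.** *For $\sigma_0>0$ there is $C=C(\alpha,\eta,\sigma_0)$ such that, for all $\theta\in(0,1)$, $t$, $b$ and $\hat\sigma$, one has $d\mathbb P\le\exp(C\theta N)\,d\mathbb Q_{b,\hat\sigma}$ on the event*

$$\|[r_1\cdots r_t]\|\le(2+\sqrt\alpha)\sqrt N,\qquad\sum_{j\le t}(q_j-b_j)^2\le\theta^2,$$

$$\sigma(e_t)\ge\sigma_0,\qquad\theta\le\hat\sigma-\sigma(e_t)\le3\theta .$$

*Proof.* Let $w$ be the argument of the first factor in (7), and let $h=\sqrt\eta\sum_{j\le t}(q_j-b_j)r_j$. The likelihood ratio is $\mathcal N_{\sigma(e_t)}(w)/\mathcal N_{\hat\sigma}(w+h)$. By the Cauchy–Schwarz inequality,

$$\frac{|w+h|^2}{\hat\sigma}\le\frac{|w|^2}{\sigma(e_t)}+\frac{|h|^2}{\hat\sigma-\sigma(e_t)}.$$

The ratio is thus at most $(1+3\theta/\sigma_0)^{M/2}\exp(|h|^2/2\theta)$, and $|h|^2\le\eta(2+\sqrt\alpha)^2\theta^2N$. ∎

The first condition holds whenever $\|Z\|\le2+\sqrt\alpha$, so its failure is exponentially unlikely.

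**Lemma 6.** *Let $a>0$ and $0<e<\mathcal M^-(\alpha,\sigma(a))$. There is $\varepsilon>0$ such that, if $0\le t<t'\le\varepsilon N$ and $v_{t+1},\dots,v_{t'}$ use no responses beyond the first $t$, then*

$$\mathbb P(e_t\ge a,\ e_{t'}\le e)\le\exp(-\varepsilon N).$$

*Proof.* Put $\sigma_0=\sigma(a)$ and choose $e'$ with $e<e'<\mathcal M^-(\alpha,\sigma_0)$. Take $c$ from Lemma 4(i) for $e'$, and $C$ from Lemma 5. Fix $\theta\in(0,1)$ with $\theta^2\le e'-e$ and $C\theta\le c/3$.

Outside an exponentially unlikely event, $\|Z\|\le2+\sqrt\alpha$ and $|s|^2\le N$. Then $(q_1,\dots,q_{t'})$ is within $\theta$ of a point $b$ of a fixed net of the unit ball, of size at most $(3/\theta)^{t'}$. Also $\theta\le\hat\sigma-\sigma(e_t)\le2\theta$ for one of a bounded number of multiples $\hat\sigma$ of $\theta$. If $e_t\ge a$, then $\hat\sigma\ge\sigma_0$.

Fix such a pair $(b,\hat\sigma)$. On the corresponding part of the event to be bounded, (6) shows that $x_b=\sqrt N\sum_{j\le t'}b_jv_j$ has error at most $e'$. This vector uses only the first $t$ responses. By Lemma 4(i), it has error at most $e'$ with probability at most $\exp(-cN)$ under $\mathbb Q_{(b_1,\dots,b_t),\hat\sigma}$. By Lemma 5, this part of the event has $\mathbb P$-probability at most $\exp(-2cN/3)$. Summing over the pairs proves the claim for $\varepsilon$ small enough. ∎

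### 3.4. Proof of Theorem 1

For the lower bounds we treat the output as one more probe, in a round of its own. By (6), its error is at least the final value of $e_t$.

*(a)* Choose a positive $a_k\in(E_k-\gamma,E_k)$. By (P1) we can choose successively $a_{j-1}\in(0,E_{j-1})$, for $j=k,\dots,0$, such that

$$a_j<\mathcal M^-(\alpha,\sigma(a_{j-1})).$$

Since $a_{-1}<\rho$, the event $e_0<a_{-1}$ is exponentially unlikely. Apply Lemma 6 to each of the $k+1$ rounds. Outside an exponentially unlikely event, the final value of $e_t$ exceeds $a_k$.

*(c)* We prove the bound for every $\alpha$ with $B$ in place of $E_\infty$; the two agree for regular $\alpha$. We may assume $B>0$. Choose $a\in(0,\rho)$ with $a>B-\gamma$ and $a<\mathcal M^-(\alpha,\sigma(a))$. The event $e_0\le a$ is exponentially unlikely. If $e_0>a$ and the error is at most $a$, then $e_t\ge a\ge e_{t+1}$ for some $t$. Apply Lemma 6 with $e=a$ and $t'=t+1$, and sum over $t$.

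*(d)* The $t=o(N)$ probes are independent of $s$, so $\mathbb E\sum_{j\le t}q_j^2=\rho t/N\to0$. Hence $e_t\to\rho$ in probability. Apply Lemma 6 to the output round, with $a<\rho$ close to $\rho$.

*(b)* We use induction on $k$, for all $\gamma$ at once. Put $\sigma_*=\sigma(E_{k-1})>0$. Regularity gives $\mathcal M^+(\alpha,\sigma_*)=E_k$. By (P1), choose $\bar\sigma>\sigma_*$ with $\mathcal M^+(\alpha,\bar\sigma)<E_k+\gamma$. Take $c$ from Lemma 4(ii) for $\bar\sigma$ and $E_k+\gamma$, and take $C$ from Lemma 5 with $\sigma_0=\sigma_*/2$. Fix $\theta\in(0,1)$ such that

$$C\theta\le c/2,\qquad\hat\sigma:=\sigma_*+2\theta\le\bar\sigma,$$

and let $\gamma'=\min\{\theta^2/8,\ \theta/\eta,\ \sigma_*/(2\eta)\}$.

If $k\ge1$, run the decoder with $k-1$ probes and tolerance $\gamma'$, and use its output $x$ as the $k$-th probe. If $k=0$, take $x=0$. In both cases $x=\sqrt N\sum_{j\le k}\beta_jv_j$, with $\beta$ known to the decoder. With probability tending to one,

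$$E_{k-1}-\gamma'\le e_k\le e_k+|\beta-q|^2\le E_{k-1}+\gamma'.$$

For $k\ge1$, the left inequality was shown in the proof of (a), and the right one is the induction hypothesis together with (6). For $k=0$, both follow from the law of large numbers. Consequently

$$|\beta-q|\le\theta/2,\qquad|\sigma(e_k)-\sigma_*|\le\min\{\theta,\sigma_*/2\}.$$

The decoder rounds $\beta$ to the nearest point $b$ of a fixed finite $\theta/2$-net of the ball of radius $2$ in $\mathbb R^k$. It then applies the estimator of Lemma 4(ii), for noise $\hat\sigma$, to

$$\Big(F',\ Y-\sqrt\eta\sum_{j\le k}b_jr_j\Big).$$

For each fixed $b$, this input follows $\mathsf S(\alpha,\hat\sigma)$ under $\mathbb Q_{b,\hat\sigma}$. The conditions of Lemma 5 hold for the selected $b$ with probability tending to one. Summing over the net, the probability that the error exceeds $E_k+\gamma$ is at most $o(1)+O(\exp(-cN/2))$. ∎

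### 3.5. Proof of Theorem 2

Let $\Lambda(E)$ be the infimum in (4), and let $\kappa(E)=E\mu(E)$. By Lemma 1, $\kappa(0^+)=\rho$ and $\max\kappa=\alpha_s>\rho$.

*(c)* Substituting $E'=xE$ gives

$$\frac{\Lambda(E)}{1+\eta}=\inf_{0<x<1}\frac{\int_x^1\kappa(uE)\,du/u}{\int_x^1\frac{1+\eta}{\eta+u}\,du}. \tag{8}$$

Letting $x\to1$ bounds this by $\kappa(E)$, so $\alpha_c\le(1+\eta)\alpha_s$. Since $(1+\eta)/(\eta+u)\le1/u$, the quantity (8) is at least $\inf_{(0,E]}\kappa$. Letting $E\to0$ gives $\alpha_c\ge(1+\eta)\rho$.

For small $\eta$ take $x=\eta$. Since $\kappa$ is bounded and $\kappa(0^+)=\rho$, the numerator is $(\rho+o(1))\log(1/\eta)$, uniformly in $E$. The denominator is $(1+o(1))\log(1/\eta)$. Hence $\alpha_c\to\rho$.

For $\eta\ge1/2$, $0<E<\rho$ and $0<u<1$, Lemma 1 and the weighted arithmetic–geometric mean inequality give

$$\frac{\mu(uE)}{\mu(E)}>u^{-2/3}\ge u^{-1/(1+\eta)}\ge\frac{1+\eta}{\eta+u}. \tag{9}$$

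Then (8) equals $\kappa(E)$, and $\alpha_c=(1+\eta)\alpha_s$. Finally, the denominator in (8) decreases with $\eta$, so $\alpha_c/(1+\eta)$ is nondecreasing. It tends to $\rho<\alpha_s$ as $\eta\to0$, which proves the statement about $\eta_*$.

For the other two parts, note that by (2)

$$\alpha\le\Lambda(E)\iff\Phi_{\alpha,\eta E}(E)\ge\Phi_{\alpha,\eta E}(E')\ \text{ for all }E'<E. \tag{10}$$

*(a)* Choose $E$ with $\Lambda(E)>\alpha$. By (10) and (P2),

$$E\le\mathcal M^+(\Lambda(E),\eta E)<\mathcal M^-(\alpha,\eta E).$$

So $B>0$, and the proof of Theorem 1(c) applies.

*(b)* Suppose $E_\infty>0$. Passing to the limit in (3) shows that $E_\infty$ maximizes $\Phi_{\alpha,\eta E_\infty}$. Then (10) gives $\alpha\le\alpha_c$, a contradiction. Hence $E_k\to0$, and (5) yields

$$\frac{\alpha E_k}{\eta E_{k-1}+E_k}=\kappa(E_k)\to\rho,\qquad\text{so that}\qquad\frac{E_k}{E_{k-1}}\to\frac{\rho\eta}{\alpha-\rho}.$$

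This limit is less than one by (c). Theorem 1(a) now gives the lower bound on $k(\delta)$. For the upper bound, discard rows to reach a regular rate $\alpha'\in(\alpha_c,\alpha)$, apply Theorem 1(b), and let $\alpha'\uparrow\alpha$. ∎

## 4. Closed-loop message-passing algorithm

The decoder of Theorem 1(b) is not computationally efficient. An efficient one is obtained by letting the device perform the forward multiplication of AMP, while the noisy copy performs the backward one. Define

$$\hat E^0=\rho,\qquad V^t=\Delta+\hat E^t,\qquad m^t=\frac{\alpha}{(1+\eta)V^t},\qquad\hat E^{t+1}=\psi(m^t). \tag{11}$$

Let $f_t(R)$ be the posterior mean of $s_1$ given $s_1+z/\sqrt{m^t}=R$. For the Gauss–Bernoulli law it is a Lipschitz function, and we apply it componentwise. Start from $a^0=0$ and $\omega^0=0$, and iterate

$$R^t=a^t+\frac{\sqrt{1+\eta}}\alpha\,F'^{\top}(y-\omega^t), \tag{12}$$

$$a^{t+1}=f_t(R^t), \tag{13}$$

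$$\omega^{t+1}=F^0a^{t+1}-\frac{\hat E^{t+1}}{(1+\eta)V^t}\,(y-\omega^t). \tag{14}$$

Each iteration costs one probe and one multiplication by $F'^\top$.

In [3] the variance of the residual $y-\omega^t$ is $\Delta+E+(\rho-E)\eta/(1+\eta)$, where $E$ is the current error. The last term is the effect of the uncertainty on the current estimate, and the probe removes it. What remains of the uncertainty is the factor $1+\eta$ in $m^t$.

## 5. Density evolution

**Theorem 3.** *For every fixed $t$, $\operatorname{err}(a^t)\to\hat E^t$ and $|y-\omega^t|^2/M\to V^t$ in probability.*

*Proof.* We use the state evolution of Berthier, Montanari and Nguyen [15, Theorem 1 and Corollary 2], rescaled to a matrix $A$ with iid $\mathcal N(0,1/N)$ entries. It concerns iterations

$$h^t=A\,\ell_t(u^t)-\mathsf b_t\,g(h^{t-1}),\qquad u^{t+1}=A^\top g(h^t)-\mathsf d_t\,\ell_t(u^t),$$

with no memory term in $h^0$. The maps must be uniformly Lipschitz, and their normalized inner products at Gaussian arguments must have limiting expectations. The coefficients $\mathsf b_t$ and $\mathsf d_t$ are the limits of the expected divergences of $\ell_t$ and $g$, divided by $N$. For pseudo-Lipschitz test functions, $h^t$ and $u^{t+1}$ then behave as centered isotropic Gaussian vectors. Their variances per component are $\lim\mathbb E|\ell_t|^2/N$ and $\lim\mathbb E|g|^2/N$, provided these are positive.

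Condition on $s$ and $\xi$, and let $A$ be the $2M\times N$ matrix obtained by stacking $F'$ on $Z$. Take $u^0=0$ and

$$\ell_0=s,\qquad\ell_t(u)=s-f_{t-1}(s+u),$$

$$g(h_1,h_2)=\frac1\alpha\big(h_1+\sqrt\eta\,h_2+\sqrt{1+\eta}\,\xi,\ 0\big).$$

The required limits exist by the law of large numbers. If $h^t$ has variance $\hat E^t$, then $u^{t+1}$ has variance $(1+\eta)V^t/\alpha=1/m^t$, and so $h^{t+1}$ has variance $\psi(m^t)=\hat E^{t+1}$. All these variances are positive.

We have $\mathsf d_t=1$. Since $f'_{t-1}$ is $m^{t-1}$ times the posterior variance, we also have $\mathsf b_t=-m^{t-1}\hat E^t$. Using $F'+\sqrt\eta Z=\sqrt{1+\eta}\,F^0$, induction gives

$$g(h^t)=\frac{\sqrt{1+\eta}}\alpha\,(y-\omega^t,\ 0),\qquad u^{t+1}=R^t-s.$$

So this iteration is (12)–(14), and both limits follow. ∎

Equation (11) is the usual density evolution for a perfectly known matrix at rate $\alpha/(1+\eta)$. The sequence $\hat E^t$ decreases to the largest solution $\hat E^\infty\in[0,\rho)$ of

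$$E=\psi\Big(\frac\alpha{(1+\eta)(\Delta+E)}\Big),\qquad\psi(\infty)=0. \tag{15}$$

For $\Delta=0$, a positive solution is a point where $\kappa(E)=\alpha/(1+\eta)$. Hence $\hat E^\infty=0$ exactly when $\alpha>(1+\eta)\alpha_s$. By Theorem 2, for $\eta<\eta_*$ there is an interval of rates in which probes can remove the error floor but closed-loop AMP does not. For $\eta\ge1/2$ there is no such gap, at any noise level.

**Theorem 4.** *If $\eta\ge1/2$, then $E_\infty=\hat E^\infty$ for all $\rho\in(0,1)$, $\alpha>0$ and $\Delta\ge0$. Consequently, for regular $\alpha$ and any $\gamma>0$, closed-loop AMP reaches error at most $\hat E^\infty+\gamma$ with a bounded number of probes, with probability tending to one. On the other hand, for some $\varepsilon>0$, every decoder with at most $\varepsilon N$ probes has*

$$\mathbb P(\operatorname{err}\le\hat E^\infty-\gamma)\le\exp(-\varepsilon N).$$

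*Proof.* Note that $\sigma(E)+E=(1+\eta)(\Delta+E)$. Passing to the limit in (5) along the sequence (3) shows that $E_\infty$ solves (15). Thus $E_\infty\le\hat E^\infty$.

For the reverse inequality, let $E=\hat E^\infty>0$, so that $\alpha=\mu(E)(\sigma(E)+E)$. Since $\sigma(E)\ge\eta E$, inequality (9) gives, for $0<u<1$,

$$\mu(uE)>\mu(E)\,\frac{1+\eta}{\eta+u}\ge\mu(E)\,\frac{\sigma(E)+E}{\sigma(E)+uE}=\frac\alpha{\sigma(E)+uE}.$$

So $\Phi_{\alpha,\sigma(E)}$ is strictly increasing on $(0,E)$, and $\mathcal M^-(\alpha,\sigma(E))\ge E$. By (P2) and induction, $E_k\ge E$ for all $k$. The remaining assertions are Theorem 3 and Theorem 1(c). ∎

The mechanism is visible in the proof. A decoder whose error is $E$ still faces a noise of variance at least $\eta E$ from the unprobed directions. For $\eta\ge1/2$ this noise removes every maximum of the potential below the AMP fixed point, so an exhaustive search has no better solution to find.

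## 6. Conclusions

For Gauss–Bernoulli signals and Gaussian matrix uncertainty, we have determined what a decoder gains from a sublinear number of test signals. Outside a countable set of rates, the optimal error after $k$ rounds is given by iterating the replica formula as in (3). For noiseless measurements the error floor gives way to a sharp threshold. This threshold tends to the counting bound $\rho$ at small uncertainty, and it coincides with the rescaled spinodal $(1+\eta)\alpha_s$ for $\eta\ge1/2$.

The lower bounds also hold for noisy responses, since a decoder can add such noise itself. We have not determined the optimal error for $pN$ probes with a general $p\in(0,1)$, nor for a device that can also apply the transposed matrix.

## References

[1] J. T. Parker, V. Cevher and P. Schniter, "Compressive sensing under matrix uncertainties: An approximate message passing approach," *Asilomar Conf. on Signals, Systems and Computers*, 2011.

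[2] D. L. Donoho, A. Maleki and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, 2009.

[3] F. Krzakala, M. Mézard and L. Zdeborová, "Compressed sensing under matrix uncertainty: Optimum thresholds and robust approximate message passing," *ICASSP*, 2013; arXiv:1301.0901.

[4] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," *ISIT*, 2016; theorem numbers refer to arXiv:1607.02524.

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, 2019; arXiv:1708.03395.

[6] J. H. Wilkinson, *Rounding Errors in Algebraic Processes*, Prentice-Hall, 1963.

[7] G. L. Zeng and G. T. Gullberg, "Unmatched projector/backprojector pairs in an iterative reconstruction algorithm," *IEEE Trans. Med. Imaging*, 2000.

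[8] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[9] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

[10] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[11] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[12] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, 2012.

[13] Y. Wu and S. Verdú, "MMSE dimension," *IEEE Trans. Inf. Theory*, 2011.

[14] R. Ahlswede, P. Gács and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1976.

[15] R. Berthier, A. Montanari and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Information and Inference*, 2020; theorem numbers refer to arXiv:1708.03950.
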